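\documentclass[a4paper,10pt]{article}

\title{Asymptotically optimal codes for anonymous oblivious mobile robots on 8-grids of fixed width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\hol}{\mathrm{hol}}
\newcommand{\plog}{\mathrm{polylog}(k)}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\maketitle

\begin{abstract}
In the transmission scheme of Yamauchi and Yamashita, a connected swarm of $k$ anonymous oblivious robots encodes a symbol in its shape and carries it across an 8-grid with $m$ columns and $n$ rows. For $n=2$, they placed the maximum code size between $2^{k-14}$ and $(1+\sqrt2)^k$, and the faster of their two algorithms has $2^{\lfloor k/2\rfloor}$ codewords. We show that, for every fixed $n\ge2$ and as $k\to\infty$, the maximum code size is $(c_n+o(1))\lambda_n^k/k$ uniformly in $m>k$. Here $c_n\lambda_n^k$ is the asymptotic number of connected shapes in a strip of $n$ rows; in particular, $\lambda_2=1+\sqrt2$ and $c_2=(2+\sqrt2)/4$. This size is achieved by an algorithm in which every move advances a robot to the next column. Its delay is asymptotically optimal among codes of that size, and among all codes with $k$ robots when $m/k\to\infty$. The algorithm comes from a flow argument and is not explicit, but a polynomial-time variant with $O(\log k)$ bits of advice loses only a polynomial factor in code size. We also identify the exponential growth rate of the code size uniformly in $n\ge2$ and $m>k$, and we determine the optimal expected swarm size up to an additive constant on sufficiently long grids of fixed width.
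\end{abstract}

\section{Introduction}

An oblivious robot forgets everything between two steps, so a swarm of such robots can keep information only in its shape. When the swarm travels, its shape has two tasks. It must preserve the information, and it must tell the robots which move comes next. One may expect the second task to consume much of the storage, especially if no move may be wasted. This paper determines its cost on grids of fixed width: for $k$ robots, it divides the number of messages by $(1+o(1))k$, whether or not moves may be wasted.

We work with the scheme introduced by Yamauchi and Yamashita \cite{YY19}. The \emph{8-grid} $G_8(m,n)$ has $m$ columns and $n$ rows of cells, and two cells are adjacent if they share a side or a corner. A swarm of $k$ robots starts in a configuration containing the \emph{sender} $u_S=(0,0)$. In each step a deterministic algorithm, which sees only the current configuration, moves at most one robot to an adjacent empty cell and keeps the swarm connected. When the \emph{receiver} $u_R=(m-1,0)$ is first occupied, it decodes a symbol from the configuration. The largest number of symbols that can be distinguished in this way is denoted by $\mu_{G_8(m,n),k}$, and the number of steps is the \emph{transmission delay}.

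The bounds obtained in \cite{YY19} are
\[
2^{k-14}\le\mu_{G_8(m,2),k}<(1+\sqrt2)^k,
\qquad
2^{k-14}\le\mu_{G_8(m,n),k}\le2^{6(k-1)}\quad(n\ge2).
\]
The algorithm behind the lower bound has a delay bound of about $10k(m-k)$. A second algorithm has delay $k(m-k)$, but only $2^{\lfloor k/2\rfloor}$ codewords. Yamauchi and Yamashita ask whether one algorithm can be optimal in both respects. They also ask to close the gaps between their bounds, both for a fixed swarm size and for the least expected swarm size $K^*$ when different symbols may use different numbers of robots.

\medskip
\noindent{\bf Our contributions.~}
We answer both questions asymptotically for every fixed $n\ge2$. Let $a_{n,k}$ be the number of connected sets of $k$ cells in an infinite strip of $n$ rows, up to horizontal translation. It satisfies $a_{n,k}\sim c_n\lambda_n^k$ for constants $c_n>0$ and $\lambda_n>1$. Logarithms are to base 2.
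\begin{enumerate}
\item For fixed $n\ge2$ and $k\to\infty$, uniformly in $m>k$,
\[
\mu_{G_8(m,n),k}\sim\frac{c_n\lambda_n^k}{k},
\qquad\text{and in particular}\qquad
\mu_{G_8(m,2),k}\sim\frac{2+\sqrt2}{4}\cdot\frac{(1+\sqrt2)^k}{k}.
\]
This size is achieved by a \emph{forward} algorithm, in which every move takes a robot to the next column on the right (Theorem~\ref{thm:main}).
\item The same algorithm has delay $km-\theta_nk^2+O(k^{5/3})$, where $0<\theta_n<1$ is a constant. Up to the error term, this is optimal among codes whose size is within a polynomial factor of the maximum (Theorem~\ref{thm:delay}). No code with $k$ robots has delay below $k(m-k)$.
\item The optimal algorithm is a table obtained from a flow. For fixed $n\ge2$ and $m>k$, a forward algorithm with code size $\Omega(\lambda_n^k/k^6)$ can be executed in polynomial time per step, given $O(\log k)$ bits of advice (Theorem~\ref{thm:poly}).
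\item Uniformly in $n\ge2$ and $m>k$, we have $\mu_{G_8(m,n),k}=(\lambda_n+o(1))^k$. As $n$ grows, $\lambda_n$ tends to the growth constant of connected subsets of the infinite 8-grid (Theorem~\ref{thm:wide}).
\item For fixed $n\ge2$, a source $S$ with $\alpha$ symbols, and $m$ at least a suitable constant times $\log\alpha$, we determine $K^*$ up to an additive constant. In terms of the entropy, $K^*=H(S)/\log\lambda_n+O(\log(H(S)+2))$ (Theorem~\ref{thm:var}).
\end{enumerate}

To prove the lower bound, we first give the swarm an auxiliary memory and design periodic motions that visit almost all shapes almost equally often. These motions form a fractional packing of paths in the graph of configurations. Menger's theorem turns the packing into disjoint paths, which can be followed without memory. The main work is to make the two ends of the moving swarm look uniformly random, although robots only move to the right.

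\medskip
\noindent{\bf Related works.~}
The closest work is \cite{YY19}, and we know of no later improvement of its bounds. Besides the model, we take two ideas from it: the description of the code size as a maximum flow, and the use of a \emph{wave} of robots that runs through the swarm from its rear to its front. Its algorithms keep the message recoverable by means of a controller or a second copy of the message. Ours reserves no robots for this purpose.

For oblivious robots in general we refer to \cite{FPS19,SY99}. Configurations serve as memory in the formation of sequences of patterns \cite{DFSY15} and in grid exploration by metamorphic robots \cite{DYKY18}. The speed of locomotion of metamorphic robots, without a message to carry, is studied in \cite{DSY04}.

Several of our tools are standard. Bounding the number of disjoint chains by the size of a level, and obtaining chains from fractional ones, are familiar from Sperner theory \cite{E97}. Our count of shapes uses the supercritical sequence schema \cite{FS09}, with an insertion argument in the spirit of pattern theorems \cite{M99}. The passage to wide grids uses concatenation of lattice animals \cite{K67}. The entropy estimates adapt those for one-to-one codes \cite{AO94,W72}.

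\medskip
\noindent{\bf Organization of the paper.~}
Section~\ref{sec:pre} recalls the model and describes the shapes of a swarm in a strip. Section~\ref{sec:fixed} proves the upper bound, the matching lower bound, and the other results for a fixed swarm size. Section~\ref{sec:var} treats swarms of different sizes, and Section~\ref{sec:concl} lists the problems that remain.

\section{Preliminaries}
\label{sec:pre}

\subsection{Swarms and codes}

A \emph{configuration} is a connected set $C$ of $k$ cells, each holding one robot. A \emph{move} replaces a cell $u\in C$ by an adjacent cell $v\notin C$ such that $(C\setminus\{u\})\cup\{v\}$ is connected. The move is \emph{forward} if $v$ lies in the column to the right of $u$. As in \cite{YY19}, each robot knows the graph, its own cell and the current configuration. An \emph{algorithm} is therefore a function that assigns to each configuration one move or none. It is \emph{forward} if all its moves are.

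Let $\cC_I$ and $\cC_T$ be the sets of configurations of $G_8(m,n)$ containing $u_S$ and $u_R$, respectively. Their members are called \emph{initial} and \emph{terminal}. We assume $m>k$, so these sets are disjoint. For an algorithm $A$ and $C_0\in\cC_I$, let $\tau_A(C_0)$ be the first terminal configuration in the behavior of $A$ from $C_0$, or $\bot$ if there is none. The number of steps until then is the \emph{delay} of $C_0$.

A \emph{code} realized by $A$ is a set of initial configurations, the \emph{codewords}, whose images under $\tau_A$ are distinct and different from $\bot$. Its delay is the largest delay of a codeword. We write $\mu_A$ for the largest size of such a code, and $\mu_{G_8(m,n),k}=\max_A\mu_A$.

A \emph{route} is a sequence of configurations of $G_8(m,n)$ that leads from $\cC_I$ to $\cC_T$ by forward moves. The next lemma is a fractional form of the flow argument in \cite[Theorem~5]{YY19}.

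\begin{lemma}
\label{lem:flow}
Consider a finite family of routes with nonnegative weights of sum $\omega$. Suppose that the routes through any one configuration have total weight at most $\Lambda>0$. Then there is a forward algorithm $A$ with $\mu_A\ge\omega/\Lambda$ that uses only moves of these routes.
\end{lemma}

\begin{proof}
Take the directed graph formed by the union of the routes. A set of configurations that meets all its paths from $\cC_I$ to $\cC_T$ meets every route, and so has at least $\omega/\Lambda$ members. By Menger's theorem there are at least $\omega/\Lambda$ vertex-disjoint such paths. Cut each at its first terminal configuration. Let $A$ follow these paths and make no move elsewhere.
\end{proof}

\subsection{Configurations as words}

Except in Section~\ref{sec:wide}, the number $n\ge2$ is fixed, and implied constants may depend on it. We also consider configurations of the infinite strip $\mathbb Z\times\{0,\dots,n-1\}$.

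A \emph{letter} is a nonempty set of rows, and the \emph{full} letter $F$ is the set of all rows. Reading the columns of a configuration from left to right gives a word, which determines the configuration up to horizontal translation. The words obtained in this way are \emph{connected}. The \emph{mass} $|w|$ of a word $w$ is its number of robots. Its \emph{holes} are the empty cells in its columns, and $\hol(w)$ is their number. We write $a_k=a_{n,k}$ for the number of connected words of mass $k$.

\begin{observation}
\label{obs:conn}
\leavevmode
\begin{enumerate}
\item[(a)] A word $wFw'$ is connected if and only if $wF$ and $Fw'$ are.
\item[(b)] If $ww'$ is connected, so is $wFw'$. Hence, if $w$ is a prefix, a suffix, or a factor of a connected word, then $wF$, $Fw$, or $FwF$, respectively, is connected.
\item[(c)] Let $z$ be a cell of a configuration. Suppose that its vertical neighbors in the strip and at least one of its two horizontal neighbors are occupied. Then deleting $z$ leaves the configuration connected.
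\end{enumerate}
\end{observation}

\begin{proof}
A full column is connected, is adjacent to every cell of the two neighboring columns, and separates the strip. This gives (a) and (b). In (c), the specified neighbors form a connected set, and every other neighbor of $z$ is adjacent to that set.
\end{proof}

\subsection{Counting connected words}

A \emph{gap} is a possibly empty word $E$ without a full letter such that $FEF$ is connected. Let $\cE$ be the set of gaps. A \emph{core} is a word $FE_1F\cdots E_jF$ with $j\ge0$ and all $E_i\in\cE$. Equivalently, it is a connected word that begins and ends with $F$. A \emph{wall} is the word $F^{n+1}$.

Let $\cL=\{E\in\cE\mid EF\text{ is connected}\}$. A word containing $F$ is connected exactly when it has the form $EME'$, where $M$ is a core and both $E$ and the mirror image of $E'$ belong to $\cL$. This factorization is unique. For $\cA\subseteq\cE^j$, put
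\[
\|\cA\|=\sum_{(E_1,\dots,E_j)\in\cA}\lambda^{-|E_1|-\dots-|E_j|},
\]
where $\lambda=\lambda_n$ is given by the following lemma.

\begin{lemma}
\label{lem:count}
There are constants $\lambda>1$ and $\rho>0$ with the following properties, where $t,t'\to\infty$.
\begin{enumerate}
\item[(a)] The numbers $\lambda^{-|E|-n}$ form a probability distribution on $\cE$, under which $|E|$ has an exponentially decaying tail.
\item[(b)] The number of words $EME'$ of mass $t$, with $M$ a core and $(E,E')\in\cA$, is $\rho\lambda^t(\|\cA\|+o(1))$, uniformly in $\cA\subseteq\cE^2$. The number of pairs $(E_1ME_2,E_3M'E_4)$ of masses $t$ and $t'$, with $M,M'$ cores and $(E_1,\dots,E_4)\in\cA$, is $\rho^2\lambda^{t+t'}(\|\cA\|+o(1))$, uniformly in $\cA\subseteq\cE^4$.
\item[(c)] There are $o(\lambda^t)$ words $w$ of mass $t$ such that $FwF$ is connected and $w$ contains no wall.
\item[(d)] $a_t=(c_n+o(1))\lambda^t$, where $c_n=\rho\|\cL\|^2>0$.
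\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_t$ be the number of cores of mass $t$, and let $B(z)=\sum_{E\in\cE}z^{|E|+n}$. Then
\[
\sum_t b_tz^t=z^n\sum_{j\ge0}B(z)^j.
\]
The radius of convergence $z_0$ of this series is positive because $b_t\le2^{nt}$. It is less than 1 because $B(z)\ge z^n+nz^{n+1}$.

Take a gap $E$, insert $F$ after each letter in some subset of its letters, and enclose the result between two full letters. This produces a core, from which $E$ and the subset can be recovered. Since $E$ has at least $|E|/n$ letters,
\[
\sum_{E\in\cE}z^{|E|}(1+z^n)^{|E|/n}<\infty\qquad(0<z<z_0).
\]
So the radius of convergence of $B$ exceeds $z_0$. The series of cores converges at $z>0$ exactly when $B(z)<1$, and hence $B(z_0)=1$ by continuity. This proves (a) with $\lambda=1/z_0$.

Let $E_1,E_2,\dots$ be independent gaps with the distribution in (a). Then $b_t\lambda^{n-t}$ is the probability that some partial sum of the variables $|E_i|+n$ equals $t-n$. These variables have a finite mean $\bar b$, and they take both values $n$ and $n+1$. By the renewal theorem \cite[Chapter~XIII]{F68}, the probability tends to $1/\bar b$. Thus $b_t\le\lambda^t$ and $b_t\sim\rho\lambda^t$ with $\rho=\lambda^{-n}/\bar b$.

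After division by $\lambda^t$, the error in the first count of (b) is at most
\[
\sum_{E,E'\in\cE}\bigl|\lambda^{-t}b_{t-|E|-|E'|}-\rho\lambda^{-|E|-|E'|}\bigr|,
\]
where $b_j=0$ for $j<n$. This bound does not depend on $\cA$, and it tends to zero by dominated convergence. The same argument with four gaps gives the second count.

The infinite word $FE_1FE_2F\cdots$ almost surely contains a wall. Hence only $o(\lambda^t)$ cores of mass $t$ contain none, and by dominated convergence the same holds for the words $EME'$. By (a), there are $o(\lambda^t)$ gaps of mass $t$. This proves (c), and (d) follows from (b) and (c).
\end{proof}

For a random gap $E$ as in Lemma~\ref{lem:count}(a), let $\theta=\theta_n\in(0,1)$ be the expected number of letters of $EF$ divided by its expected mass $\bar b$. For a word or a configuration, let $\phi$ and $\phi'$ be the sums of the horizontal distances of its robots from its leftmost and its rightmost column, respectively. A \emph{run} is a factor whose letters are all full or all non-full.

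\begin{lemma}
\label{lem:random}
Let $w$ be a uniformly random connected word of mass $k$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, we have $\hol(w)=\Omega(k)$ and every run of $w$ has fewer than $(\log k)^2/3$ letters.
\item[(b)] For each $\delta>0$ there is $t$ such that, for all large $k$, with probability at least $1-\delta$ the word $w$ has a prefix and a suffix of mass at most $t$ that each contain a wall.
\item[(c)] With probability $1-\exp(-\Omega(k^{1/3}))$, both $\phi(w)$ and $\phi'(w)$ are $\theta k^2/2+O(k^{5/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}(a),(d) and $b_j\le\lambda^j$, for $t\le k$ we have $w=EME'$ with $M$ a core and $|E|+|E'|\le t$, except with probability $O(e^{-\Omega(t)})$.

Fix $E,E'$ with $|E|+|E'|\le\sqrt k$, and let $M_i=FE_1F\cdots E_iF$ for independent random gaps $E_1,E_2,\dots$. Condition on the event that some $M_j$ has mass $k-|E|-|E'|$. Then $M_j$ is uniform among the cores of that mass, so it has the distribution of $M$. The event has probability $\Omega(1)$. Thus conditioning increases probabilities by at most a constant factor, and it suffices to estimate failure probabilities for the independent sequence.

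The bound on holes follows from the law of large numbers. A run of $(\log k)^2/3$ letters occurs in $M_k$ with probability at most $ke^{-\Omega(\log^2k)}$. Together with the tail bound on $|E|+|E'|$, this gives (a). Part (b) follows from that tail bound, the almost sure occurrence of a wall, and mirror symmetry.

By Chernoff's bound, except with probability $\exp(-\Omega(k^{1/3}))$,
\begin{equation}
\label{eq:lln}
M_i\text{ has mass }i\bar b+O(k^{2/3})\text{ and }\theta i\bar b+O(k^{2/3})\text{ letters, for all }i\le k.
\end{equation}
In that case the $i$th robot from either end of $w$ is at horizontal distance $\theta i+O(k^{2/3})$ from that end. Summing over $i$ gives (c).
\end{proof}

\section{Fixed swarm size code on 8-grids}
\label{sec:fixed}

\subsection{Upper bound of $\mu_{G_8(m,n),k}$}

Let $\Phi(C)$ be the sum of the column indices of the robots of $C$. A move changes $\Phi$ by at most 1, and a forward move increases it by exactly 1. If a behavior leads from $C_0\in\cC_I$ to $C_d\in\cC_T$ in $d$ moves, then
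\begin{equation}
\label{eq:delay}
d\ \ge\ \Phi(C_d)-\Phi(C_0)\ =\ k(m-1)-\phi(C_0)-\phi'(C_d),
\end{equation}
with equality when all moves are forward. Connectivity gives $0\le\phi,\phi'\le\binom k2$. So every delay is at least $k(m-k)$, and every delay of a forward algorithm is at most $k(m-1)$.

\begin{lemma}
\label{lem:upper}
If $m>k$, then $\mu_{G_8(m,n),k}\le a_k/k$.
\end{lemma}

\begin{proof}
Follow the behavior of each codeword up to its first terminal configuration. These behaviors are pairwise disjoint, since the algorithm is deterministic and they end differently. Each starts with $\Phi\le\binom k2$ and ends with $\Phi\ge\binom k2+k(m-k)$. It therefore takes all the $k$ values $\binom k2,\dots,\binom k2+k-1$. Translation by one column changes $\Phi$ by $k$, so each word has at most one configuration with $\Phi$ in this range. Hence $k\mu_A\le a_k$ for every algorithm $A$.
\end{proof}

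\subsection{Two procedures with forward moves}

The first procedure sends a \emph{wave} $F^g$ through the swarm and leaves the other letters as they were.

\begin{lemma}
\label{lem:wave}
Let $c$ be a letter, let $Y_1cY_2$ be connected, and let $g\ge1$. Then $g(n-|c|)$ forward moves transform $Y_1F^gcY_2$ into $Y_1cF^gY_2$. Before the $i$th move the word is $Y_1\Pi_{g,c,i}Y_2$, where $\Pi_{g,c,i}$ depends only on $g,c,i$ and has $g+1$ letters, at least $g-1$ of them full.
\end{lemma}

\begin{proof}
First let $g=1$. For each row not in $c$, in increasing order, move the robot of the full column one cell to the right. At every time the two columns are letters $c',c''\supseteq c$ with $c'\cup c''=F$. They have a robot in every row, so together they form a connected set. Every robot of $Y_1$ has a path to $c$ within $Y_1c$, and this path survives because $c'\supseteq c$. The same holds for $Y_2$. Thus all moves are legal.

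For general $g$, apply this to the $g$ full letters from right to left. The required connectivity follows from Observation~\ref{obs:conn}(b).
\end{proof}

The second procedure turns the rear of the swarm into a wave and leaves a prescribed word behind it. A column is a \emph{left stop} of a sequence of configurations if at some time it is both full and leftmost. \emph{Right stops} are defined symmetrically. Stops will let the swarm meet $u_S$ and $u_R$.

\begin{lemma}
\label{lem:rewrite}
Let $0<\eps\le1/4$. Let $UTZ$ and $\tilde UF^gZ$ be connected words of the same mass, with $Z$ nonempty. Suppose that $U$ contains a wall, that $|U|,|\tilde U|\le\beta$, and that $\hol(T)\ge n\beta(1+1/\eps)$. Then forward moves that do not touch the columns of $Z$ transform the first word into the second. The leftmost column advances from some $x$ to some $x'>x$, and at least a $1-\eps$ fraction of the columns $x,\dots,x'-1$ are left stops.
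\end{lemma}

\begin{proof}
We use the following operation. Let $z_0,\dots,z_j$ be a path that advances one column at each step, with $z_0,\dots,z_{j-1}\in C$ and $z_j\notin C$. A \emph{push} moves the robots at $z_{j-1},\dots,z_0$, in this order, one step along the path. Its effect is to replace $z_0$ by $z_j$. It is legal if $(C\cup\{z_j\})\setminus\{z_i\}$ is connected for every $i<j$.

\smallskip\noindent\emph{Phase 1.}
Let $x_0$ be the first column of the first wall in $U$. We empty all columns to the left of $x_0$. While they contain a robot, let $z_0=(\xi,y)$ be a leftmost one. Inspect the cells of the strip in rows $y-1,y,y+1$ and columns $\xi+1,\dots,x_0-1$.
\begin{itemize}
\item If one of them is empty, choose an empty one in the leftmost possible column, preferring row $y$. Push from $z_0$ to this cell, staying in row $y$ until the last step.
\item Otherwise, choose a hole in the first non-full column to the right of the wall. Push from $z_0$ along row $y$ to the wall, and then through the full columns to this hole. The wall is long enough for the path to reach any row.
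\end{itemize}
In both cases, Observation~\ref{obs:conn}(c) applies to every inner cell of the path in $C\cup\{z_j\}$. This set also contains $(\xi+1,y)$, which is adjacent to all other occupied neighbors of the leftmost cell $z_0$. So $z_0$ can be deleted too, and the push is legal.

Phase 1 terminates because its moves are forward and confined to a bounded region. The second case occurs once for each robot initially to the left of $x_0$, hence at most $\beta$ times. It therefore never reaches $Z$.

\smallskip\noindent\emph{Phase 2.}
Let $D$ be the configuration after Phase 1. Let $D'$ be the configuration with word $\tilde UF^gZ$ and with $Z$ in the same place. Let $\cR$ be the rectangle of all columns from $x_0$ up to, but excluding, those of $Z$. Put $t=|\cR\setminus D|$ and $t'=\hol(\tilde U)$. Then $t\ge\hol(T)-\beta$ and $t'\le(n-1)\beta$, so
\begin{equation}
\label{eq:holes}
t-t'\ge n\beta/\eps\ge n(\beta+1).
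\end{equation}
Since $D$ and $D'$ have the same mass, $t-t'$ is divisible by $n$, and the leftmost column of $D'$ is $x'=x_0+(t-t')/n$.

Order the cells of $\cR$ by column, and by row within a column. List $\cR\setminus D'$ as $u_1<\dots<u_t$ and $\cR\setminus D$ as $v_1<\dots<v_t$. The position of $v_i$ in this order is $i$ plus the number of robots of $D$ before it. These robots include the wall, and at least one robot in each of at least $i/n-1$ non-full columns. So the position of $v_i$ is at least
\[
i+n(n+1)+\max\{0,\,i/n-1\}.
\]
The position of $u_i$ is $i$ when $i\le t-t'$, and at most $i+\beta$ otherwise. By \eqref{eq:holes}, $v_i$ always comes at least $n(n+1)$ positions after $u_i$. Hence at least $n$ columns lie strictly between $u_i$ and $v_i$.

For $0\le i\le t$, let $D_i$ consist of the robots of $Z$ together with
\[
\cR\setminus\{u_1,\dots,u_i,v_{i+1},\dots,v_t\}.
\]
Then $D_0=D$ and $D_t=D'$. For $i\ge1$, the columns strictly between $u_i$ and $v_i$ are full in both $D_{i-1}$ and $D_i$. To their left, $D_i$ agrees with $D'$, apart from extra robots in the column of $u_i$. To their right, it agrees with $D$, apart from extra robots in the column of $v_i$. The extra robots are adjacent to a full column, so $D_i$ is connected by Observation~\ref{obs:conn}(a),(b).

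There is a path from $u_i$ to $v_i$ through the full columns that advances one column at each step, and Observation~\ref{obs:conn}(c) applies to its inner cells. A push along it takes $D_{i-1}$ to $D_i$.

Finally, column $x_0+j$ is full and leftmost in $D_{nj}$ for $0\le j<(t-t')/n$. This gives at least $\beta/\eps$ left stops, and the remaining columns $x,\dots,x_0-1$ number at most $\beta$.
\end{proof}

Reflecting the strip from left to right and reversing time maps forward moves to forward moves. So Lemma~\ref{lem:rewrite} also transforms $ZF^g\tilde U$ into $ZTU$ under the mirrored assumptions, with the corresponding statement about right stops.

\subsection{Periodic motions with auxiliary memory}
\label{sec:motion}

We now describe motions whose next move depends on an auxiliary state. The state holds a cyclic word. In each round, a wave carries the mass of a short piece of this word from the rear of the swarm to its front, and the word rotates accordingly. The two ends of the swarm are filled with random words.

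Fix $0<\eps\le1/4$. Let $\sigma$ be an integer that is large in terms of $n$ and $\eps$, as required by Lemma~\ref{lem:uniform} below. Put
\[
\beta=\sigma+n,\qquad h=\sigma+\lceil n\beta(1+1/\eps)\rceil,\qquad J=\lceil(\log k)^2\rceil .
\]
We take $k$ large in terms of $n$, $\eps$ and $\sigma$. The notation $\plog$ stands for $(\log k)^{O(1)}$, with an exponent that may depend on these constants.

\medskip\noindent{\bf States.~}
Let $\cW$ be the set of words $W$ of mass $k$ such that
\begin{enumerate}
\item[(W1)] the first letter of $W$ is not full;
\item[(W2)] every run of $W$, read cyclically, has fewer than $J$ letters;
\item[(W3)] the word between any two cyclically consecutive occurrences of $F$ is a gap.
\end{enumerate}
A \emph{packet} is a word $X=e_1F^{j_1}\cdots e_hF^{j_h}$, with non-full letters $e_i$ and $0\le j_i<J$, such that $FXF$ is connected. There are at most $(2^nJ)^h=\plog$ packets, each of mass at most $nhJ$.

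Every $W\in\cW$ factors uniquely as
\[
W=XPVQ,
\]
where $X$ is a packet, $PVQ$ begins with a non-full letter, and $P$ and $Q$ are the longest prefix and the longest suffix of $PVQ$ of mass at most $\sigma$. Thus $\sigma-n<|P|,|Q|\le\sigma$. By (W2), $V$ contains $F$.

A \emph{state} is a pair $(W,r)$ with $W\in\cW$ and $r\in\{0,\dots,n-1\}$. Define $W^+$, $g$ and $r^+$ by
\[
W^+=PVQX,\qquad |X|+r=ng+r^+,\qquad 0\le r^+<n.
\]
The numbers $g$ and $r^+$ depend only on $(X,r)$, and $2\le g\le(\log k)^3$. The \emph{successor} of $(W,r)$ is $(W^+,r^+)$.

The map $W\mapsto W^+$ moves the starting point of a cyclic word past $h$ non-full letters, so it permutes $\cW$. For each $W$, the map $r\mapsto r^+$ is a bijection. Hence the successor map is a permutation of the states, and each of its cycles has at most $nk$ states.

\medskip\noindent{\bf Caps.~}
A \emph{left cap} of $(W,r)$ is a word $U$ of mass $|P|+r^+$ such that $U$ contains a wall and $UVF$ is connected. A \emph{right cap} is a word $U'$ of mass $|Q|-r$ such that $U'$ contains a wall and $FVU'$ is connected. Caps have mass at most $\beta$.

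Write $V=E_VM_VE'_V$ with a core $M_V$ and gaps $E_V,E'_V$, and put
\[
\cA_V=\{E\in\cE\mid EE_V\in\cE\},\qquad
\cA'_V=\{E\in\cE\mid E'_VE\in\cE\}.
\]
These sets and $\cL$ contain the empty word, so their norms are at least 1. By Lemma~\ref{lem:count}(b),(c), the numbers of left and right caps are
\begin{equation}
\label{eq:caps}
(1+o(1))\,\rho\|\cL\|\|\cA_V\|\lambda^{|P|+r^+}
\quad\text{and}\quad
(1+o(1))\,\rho\|\cL\|\|\cA'_V\|\lambda^{|Q|-r}
\end{equation}
as $\sigma\to\infty$, uniformly in the state. In particular, caps exist.

For each state we choose a left cap $U$ and a right cap $U'$ independently and uniformly at random. The choice is made once, and is reused whenever the state recurs. The \emph{body} of the state is $Y=UVU'$. It is connected by Observation~\ref{obs:conn}(a), and its mass is $k-|X|+r^+-r=k-ng$.

\medskip\noindent{\bf Rounds.~}
We mark the objects of the successor state with a superscript $+$. A packet has mass greater than $\sigma$, so $X^+=PX_1$ and $X=X_2Q^+$ for some words $X_1$ and $X_2$. Put $T=X_1P^+$ and $T'=QX_2$. These words have mass $O(J)$. From $PVQX=X^+P^+V^+Q^+$ we obtain
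\[
V=TZ,\qquad V^+=ZT'
\]
for a word $Z$, which contains $F$ by (W2). The \emph{round} of $(W,r)$ consists of three stages.
\begin{enumerate}
\item Transform $UF^gVU'$ into $UVF^gU'=UTZF^gU'$ by Lemma~\ref{lem:wave}.
\item Transform this word into $U^+F^{g^+}ZF^gU'$ by Lemma~\ref{lem:rewrite}.
\item Transform this word into $U^+F^{g^+}ZT'(U')^+=U^+F^{g^+}V^+(U')^+$ by the mirrored form of Lemma~\ref{lem:rewrite}.
\end{enumerate}

We check the assumptions of Lemma~\ref{lem:rewrite}. Each of $T$ and $T'$ has at least $h-\sigma$ non-full letters, and hence enough holes. The masses in Stage 2 agree because
\[
|U|+|T|=r^++|X^+|+|P^+|=ng^++r^{++}+|P^+|=ng^++|U^+|.
\]
They also agree in Stage 3, since its final word has mass $k$. The words before Stage 2 and after Stage 3 are bodies with a wave inserted, so they are connected. The word between these two stages is connected by Observation~\ref{obs:conn}(a), applied at a full letter of $Z$.

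Each round ends with the word at which the round of the successor begins. Stage 1 has $g\,\hol(V)$ moves. Stages 2 and 3 move $O(J)$ robots forward within $O(J)$ columns, so they have $\plog$ moves.

The next lemma says that the body is almost uniformly distributed, even when the packet is given. Call a connected word \emph{regular} if all its runs have fewer than $J/3$ letters, and it has a prefix and a suffix of mass at most $\sigma-n$ that each contain a wall. Let $\nu(X,r,Y)$ be the expected number of states $(W,r)$ with packet $X$ and body $Y$.

\begin{lemma}
\label{lem:uniform}
If $\sigma$ is sufficiently large, the following holds for all large $k$. For every packet $X$ and every $r$ there is a number $\kappa(X,r)$, lying between two positive constants that depend only on $n$, such that for every connected word $Y$ of mass $k-ng$,
\[
\nu(X,r,Y)\le(1+\eps)\kappa(X,r),
\]
and $\nu(X,r,Y)\ge(1-\eps)\kappa(X,r)$ if $Y$ is regular. Moreover, at least a $1-\eps$ fraction of these words $Y$ are regular.
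\end{lemma}

\begin{proof}
The last statement follows from Lemma~\ref{lem:random}(a),(b).

The triple $(X,r,Y)$ determines the factorization $Y=UVU'$. Indeed, by the maximality of $P$ and $Q$, the word $U$ must be the longest prefix of $Y$ of mass at most $\sigma+r^+$, and $U'$ must be the longest suffix of mass at most $\sigma-r$. We may assume that $V$ contains $F$ and that $U$ and $U'$ contain walls. Otherwise $\nu=0$ and $Y$ is not regular.

Put $t=|U|-r^+$ and $t'=|U'|+r$. Any words $P$ and $Q$ of masses $t$ and $t'$ are then the longest prefix and suffix of $PVQ$ of mass at most $\sigma$. Thus $\nu(X,r,Y)$ is the number of such pairs $(P,Q)$ for which $P$ begins with a non-full letter and $XPVQ\in\cW$, divided by the product of the two numbers of caps.

We first count the pairs without imposing (W2). Let
\[
\cB_X=\{(E,E')\in\cE^2\mid E'\text{ is nonempty and }FEXE'F\text{ is connected}\}.
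\]
The column $F\setminus\{0\}$ is connected and is adjacent to every cell of a neighboring column. So $\cB_X$ contains the pair formed by the empty word and the letter $F\setminus\{0\}$. Hence $\lambda^{-n}\le\|\cB_X\|\le\|\cE\|^2=\lambda^{2n}$.

By Lemma~\ref{lem:count}, there are $o(\lambda^{t+t'})$ admissible pairs in which $P$ or $Q$ has no full letter. The other admissible pairs are exactly the pairs $P=E_1ME_2$, $Q=E_3M'E_4$ with cores $M,M'$ and
\[
E_2\in\cA_V,\qquad E_3\in\cA'_V,\qquad (E_4,E_1)\in\cB_X.
\]
By Lemma~\ref{lem:count}(b), the total number is
\[
(1+o(1))\,\rho^2\|\cA_V\|\|\cA'_V\|\|\cB_X\|\lambda^{t+t'}
\]
as $\sigma\to\infty$. The error is uniform in $X$, $V$, $h$ and $k$, because the three norms are bounded below. On dividing by the two numbers in \eqref{eq:caps}, the dependence on $V$ cancels, and we obtain $(1+o(1))\kappa(X,r)$ with
\[
\kappa(X,r)=\lambda^{r-r^+}\|\cB_X\|/\|\cL\|^2.
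\]
Imposing (W2) can only reduce the count, which proves the upper bound.

If $Y$ is regular, every counted pair satisfies (W2). The full runs inside $X$ are shorter than $J$, and they do not extend beyond $X$, because $X$ and $P$ begin with non-full letters. Every other cyclic run has at most $2J/3+2\sigma+h<J$ letters. This proves the lower bound.
\end{proof}

\subsection{Lower bound of $\mu_{G_8(m,n),k}$}

We next count the ways in which a word can be read as a body that a wave is crossing. For a connected word $w$ and $g\ge2$, let $N_g(w)$ be the number of tuples $(Y_1,c,i,Y_2)$ such that
\[
w=Y_1\Pi_{g,c,i}Y_2\qquad\text{and}\qquad Y_1cY_2\text{ is connected}.
\]
There are $O(g)$ pairs $(c,i)$, so $N_g(w)=O(g|w|)$. Let $\bar N_g$ be the average of $N_g$ over the connected words of mass $k$. By Lemma~\ref{lem:wave},
\begin{equation}
\label{eq:double}
a_k\bar N_g=g\sum_Y\hol(Y),
\end{equation}
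where $Y$ ranges over the connected words of mass $k-ng$.

Call a connected word $w$ of mass $k$ \emph{typical} if it satisfies the estimates of Lemma~\ref{lem:random}(c) and
\[
N_g(w)\le\bar N_g+k^{3/4}\qquad\text{for all }2\le g\le(\log k)^3.
\]

\begin{lemma}
\label{lem:typical}
For large $k$, at most $a_k\exp(-k^{1/4})$ connected words of mass $k$ are not typical.
\end{lemma}

\begin{proof}
Cut a connected word at its full letters into a sequence of gaps. Charge each tuple counted by $N_g$ to the first full letter of its factor $\Pi_{g,c,i}$. Each full letter receives $O(g)$ tuples.

By Observation~\ref{obs:conn}(a), the word $Y_1cY_2$ is connected exactly when its part from the last $F$ of $Y_1$ to the first $F$ of $Y_2$ is connected. If either of these letters does not exist, the part extends to the corresponding end of the word. So the charge of a full letter depends only on the nearest $g+2$ gaps on each side, and on whether the word ends there. Consequently, if the gap sequences of two connected words differ by one substitution, insertion or deletion, their values of $N_g$ differ by $O(g^2)$, regardless of the sizes of the gaps.

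We use McDiarmid's inequality \cite{M89}: if a function of $j$ independent variables changes by at most $\Delta$ when one variable is changed, then it deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/(j\Delta^2))$. Take the random cores $M_i$ from the proof of Lemma~\ref{lem:random}. Let $j^*=\lfloor k/\bar b\rfloor$, and let $f_g$ be the mean of $N_g(M_{j^*})$. Then $|N_g(M_{j^*})-f_g|\le k^{2/3}$, except with probability $2\exp(-\Omega(k^{1/3}/g^4))$.

As in that proof, we represent a uniformly random word as $w=EM_jE'$ with $|E|+|E'|\le\sqrt k$. This excludes an event of probability $\exp(-\Omega(\sqrt k))$ and multiplies failure probabilities by a constant. If \eqref{eq:lln} holds, then $|j-j^*|=O(k^{2/3})$. Therefore
\[
N_g(w)=f_g+O(g^2k^{2/3}),
\]
except with probability $\exp(-\Omega(k^{1/3}/\log^{12}k))$. Since $N_g(w)=O(gk)$ always, it follows that $\bar N_g=f_g+O(g^2k^{2/3})$. A union bound over $g$, together with Lemma~\ref{lem:random}(c), completes the proof.
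\end{proof}

Let $\Lambda(w)$ be the expected number of moves made from the word $w$, summed over the rounds of all states. Put
\[
N(w)=\sum_{X,r}\kappa(X,r)N_g(w),\qquad \bar N=\sum_{X,r}\kappa(X,r)\bar N_g,
\]
where $X$ ranges over all packets and $g$ is determined by $(X,r)$. In what follows, the constant in $O(\eps)$ depends only on $n$.

\begin{lemma}
\label{lem:load}
For large $k$ we have $\bar N\ge1$, and
\begin{enumerate}
\item[(a)] $\Lambda(w)\le k^2$ for all $w$, and $\Lambda(w)\le(1+2\eps)\bar N$ for all typical $w$;
\item[(b)] $\sum_w\Lambda(w)\ge(1-O(\eps))\,a_k\bar N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The packet $X=\{0\}^h$ with $r=0$ has a value of $g$ that is independent of $k$. By \eqref{eq:double}, Lemma~\ref{lem:count}(d) and Lemma~\ref{lem:random}(a), its term alone gives $\bar N=\Omega(k)$, with a constant that depends on $n$ and $\eps$.

A move from $w$ in Stage 1 determines a tuple counted by $N_g(w)$, and the body of its state is $Y_1cY_2$. Different moves of the same round give different tuples. By Lemma~\ref{lem:uniform}, Stage 1 contributes at most $(1+\eps)N(w)$ to $\Lambda(w)$.

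If $w$ occurs in Stage 2 or 3, then $Z$ is obtained from $w$ by deleting $O(J)$ letters at each end. Moreover, $W=XX^+P^+ZQ$. So the state is determined by these two numbers of letters, two packets, two words of mass at most $\sigma$, and $r$. There are $\plog$ possibilities, each contributing $\plog$ moves. Hence
\[
\Lambda(w)\le(1+\eps)N(w)+\plog.
\]
We always have $N(w)\le k\,\plog$, and for typical $w$ we have $N(w)\le\bar N+k^{3/4}\plog$. Since $\bar N=\Omega(k)$, this proves (a).

For (b), we count only Stage 1. It has $g\,\hol(V)\ge g(\hol(Y)-2n\beta)$ moves, so Lemma~\ref{lem:uniform} gives
\[
\sum_w\Lambda(w)\ge(1-\eps)\sum_{X,r}\kappa(X,r)\,g\sum_{Y\text{ regular}}(\hol(Y)-2n\beta),
\]
where $Y$ has mass $k-ng$. Every $Y$ has at most $nk$ holes, and at most an $\eps$ fraction of the words $Y$ are not regular. By Lemma~\ref{lem:random}(a), the average of $\hol(Y)$ is $\Omega(k)$, with a constant that depends only on $n$. So the inner sum is at least $(1-O(\eps))\sum_Y\hol(Y)$, and \eqref{eq:double} gives (b).
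\end{proof}

We can now remove the auxiliary memory and prove the main theorem.

\begin{theorem}
\label{thm:main}
Fix $n\ge2$. As $k\to\infty$, uniformly in $m>k$,
\[
\mu_{G_8(m,n),k}=(1-o(1))\frac{a_{n,k}}{k}=(c_n+o(1))\frac{\lambda_n^k}{k}.
\]
Moreover, a forward algorithm realizes a code of size $(1-o(1))a_{n,k}/k$ in which every codeword has delay $km-\theta_nk^2+O(k^{5/3})$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, fix $\eps$ and use the construction of Section~\ref{sec:motion}.

Consider one outcome of the choice of caps and one cycle $\Gamma$ of the successor map. Repeating the rounds of $\Gamma$ gives a doubly infinite sequence of forward moves in the infinite strip. One period translates the configuration by some number $\ell_\Gamma\ge1$ of columns. Each move increases $\Phi$ by 1, so a period has exactly $k\ell_\Gamma$ moves.

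Take the translates of this sequence by $0,1,\dots,\ell_\Gamma-1$ columns. A given configuration occurs in these translates, in total, as many times as its word occurs in one period.

In a round, the leftmost column changes only in Stage 2 and the rightmost column only in Stage 3. By Lemma~\ref{lem:rewrite}, the left stops cover at least a $1-\eps$ fraction of the residue classes modulo $\ell_\Gamma$, and so do the right stops. Hence at least $(1-2\eps)\ell_\Gamma$ translates have column $0$ as a left stop and column $m-1$ as a right stop.

Each such translate contains a route. When column $0$ is full and leftmost, the configuration contains $u_S$ and its rightmost column is at most $k-1<m-1$. Neither end ever moves to the left. So column $m-1$ is full and rightmost at a later time, and all configurations in between lie in $G_8(m,n)$. We select one route from each such translate.

Discard every cycle whose rounds contain a word that is not typical. A period has at most $nk$ rounds, and thus at most $k^2\plog\le k^3$ moves. By Lemmas~\ref{lem:typical} and \ref{lem:load}(a), the expected total number of moves in the periods of the discarded cycles is at most
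\[
k^3\sum_{w\text{ not typical}}\Lambda(w)\le k^5a_k\exp(-k^{1/4})=o(a_k).
\]
By Lemma~\ref{lem:load}(b), the sum of $k\ell_\Gamma$ over the remaining cycles therefore has expectation at least $(1-O(\eps))a_k\bar N$.

Now collect the selected routes of the remaining cycles over all outcomes, and give each route the probability of its outcome as its weight. The total weight is at least $(1-O(\eps))a_k\bar N/k$. The routes through a configuration with word $w$ have total weight zero if $w$ is not typical, and at most $\Lambda(w)\le(1+2\eps)\bar N$ otherwise. Lemma~\ref{lem:flow} gives a forward algorithm $A$ with
\[
\mu_A\ge(1-O(\eps))\,a_k/k.
\]
This holds for all $k$ above a threshold that depends only on $n$ and $\eps$. Since $\eps$ is arbitrary, the estimate of the code size follows.

The first and last words of every transmission are typical. Since \eqref{eq:delay} holds with equality, its delay is $k(m-1)-\theta k^2+O(k^{5/3})$.
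\end{proof}

\begin{corollary}
\label{cor:two}
As $k\to\infty$, uniformly in $m>k$,
\[
\mu_{G_8(m,2),k}=\Bigl(\frac{2+\sqrt2}{4}+o(1)\Bigr)\frac{(1+\sqrt2)^k}{k}.
\]
\end{corollary}

\begin{proof}
For $n=2$ every nonempty word is connected. As in \cite[Lemma~9]{YY19}, we have $a_1=2$, $a_2=5$ and $a_k=2a_{k-1}+a_{k-2}$. Thus $a_k\sim(1+\sqrt2)^{k+1}/(2\sqrt2)$.
\end{proof}

\subsection{Lower bound of the transmission delay}

The delay in Theorem~\ref{thm:main} exceeds the general lower bound $k(m-k)$ by $(1-\theta_n+o(1))k^2$, however long the grid is. A large code cannot avoid this excess.

\begin{theorem}
\label{thm:delay}
Fix $n\ge2$ and a constant $b>0$. For all large $k$ and all $m>k$, every code with $k$ robots on $G_8(m,n)$ of size at least $\lambda_n^k/k^b$ has delay at least $km-\theta_nk^2-O(k^{5/3})$.
\end{theorem}

\begin{proof}
Distinct initial configurations have distinct words, and so do distinct terminal configurations. By Lemma~\ref{lem:typical}, at most $2a_k\exp(-k^{1/4})$ transmissions begin or end with a word that is not typical. This is less than the size of the code. Apply \eqref{eq:delay} to one of the other transmissions.
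\end{proof}

Since $\theta_n<1$, the ratio of the delays in Theorems~\ref{thm:main} and \ref{thm:delay} tends to 1 uniformly in $m>k$.

\subsection{An algorithm with polynomial-time steps}

The model places no limit on local computation, and the algorithm of Theorem~\ref{thm:main} is given by a table of exponential size. At the cost of a polynomial factor in the code size, the table can be replaced by hashing modulo a prime.

\begin{theorem}
\label{thm:poly}
Fix $n\ge2$. For all large $k$ and all $m>k$, there is a forward algorithm with code size $\Omega(\lambda_n^k/k^6)$. A single program computes its moves in time polynomial in $k$ and $\log m$, given $O(\log k)$ bits of advice that depend only on $k$.
\end{theorem}

\begin{proof}
Take $\eps=1/4$. Lemma~\ref{lem:uniform} with $X=\{0\}^h$ shows that there are $\Omega(\lambda^k)$ states, and hence $\Omega(\lambda^k/k)$ cycles. Choose the lexicographically first caps in place of random ones, and break all ties in Lemma~\ref{lem:rewrite} in a fixed way. The period of a cycle can then be computed in polynomial time from any of its states.

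Given a word $w$, we can list in polynomial time all states whose rounds contain $w$, and there are at most $k\,\plog$ of them. For Stage 1, we try all pairs $(X,r)$, all tuples counted by $N_g(w)$, and all $P,Q$; the first two choices determine $V$. For Stages 2 and 3, we try the possibilities listed in the proof of Lemma~\ref{lem:load}. Each candidate is checked by simulation.

Say that two different cycles \emph{conflict} if they share a word. A period has $k^2\plog$ moves, so a cycle conflicts with at most $k^3\plog$ others, and these can be listed in polynomial time. Name each cycle by its least state, encoded as an integer of $O(k)$ bits. A prime $q$ \emph{isolates} a cycle if its name differs modulo $q$ from the names of all conflicting cycles.

The difference of two names has $O(k)$ prime factors. So each cycle is isolated by all but $k^4\plog$ of the $\Omega(k^5/\log k)$ primes below $k^5$. Some such prime $q$ therefore isolates at least half of the cycles, and some residue class modulo $q$ contains the names of $\Omega(\lambda^k/k^6)$ isolated cycles. Keep these cycles, no two of which conflict. The advice consists of $q$ and the residue.

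For each kept cycle, select one route as in the proof of Theorem~\ref{thm:main}, using the first suitable translate, and cut it at its first terminal configuration. The routes are pairwise disjoint, and none repeats a configuration because $\Phi$ increases. To find its move, a robot lists the cycles through the current word and determines which of them, if any, is kept. From one period of that cycle and the value of $\Phi$, it decides whether the configuration lies on the selected route and, if so, which move comes next.
\end{proof}

\subsection{Grids with many rows}
\label{sec:wide}

Let $a_{\infty,k}$ be the number of connected sets of $k$ cells in the infinite 8-grid, up to translation. The growth constant $\lambda_\infty=\lim_{k\to\infty}a_{\infty,k}^{1/k}$ exists by the usual concatenation argument \cite{K67}, and it is finite by \cite[Lemma~7]{YY19}.

\begin{theorem}
\label{thm:wide}
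The sequence $\lambda_n$ is nondecreasing and tends to $\lambda_\infty$. As $k\to\infty$,
\[
\mu_{G_8(m,n),k}=(\lambda_n+o(1))^k
\]
uniformly in $n\ge2$ and $m>k$. Forward algorithms achieve code size $(\lambda_n-o(1))^k$ with the same uniformity, and with delay at most $k(m-1)$.
\end{theorem}

\begin{proof}
Since $a_{n,k}\le a_{n+1,k}$ and $a_{n,k}\le na_{\infty,k}$, we have $\lambda_n\le\lambda_{n+1}\le\lambda_\infty$.

In each connected set of $j$ cells, mark an entry cell in the leftmost column and an exit cell in the rightmost column. There is a family of at least $a_{\infty,j}/(2j)$ sets with the same height difference between entry and exit. Concatenate members of this family, turning every second one upside down and placing each entry directly to the right of the preceding exit. Every piece has a cell in the row of the first entry, so the result fits in $2j$ rows. The pieces can be recovered from the result. Hence $\lambda_{2j}\ge(a_{\infty,j}/(2j))^{1/j}$, and so $\lambda_n\to\lambda_\infty$.

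Given $\delta>0$, choose $n_0$ with $\lambda_{n_0}>\lambda_\infty-\delta$. Theorem~\ref{thm:main} covers the finitely many $n\le n_0$. For $n>n_0$, run the algorithm for $n_0$ rows, which has at least $(\lambda_\infty-\delta)^k$ codewords when $k$ is large. An initial configuration contains the corner $(0,0)$ and is thus determined by its translation class. So $\mu_{G_8(m,n),k}\le a_{\infty,k}\le(\lambda_\infty+\delta)^k$ for large $k$. Since $\lambda_\infty-\delta<\lambda_n\le\lambda_\infty$, the theorem follows.
\end{proof}

Bacher \cite[Corollary~12]{B13} enumerated a class of connected subsets of the 8-grid with growth constant $6.475\ldots$. So the code size exceeds $6.47^k$ when $n$ and $k$ are sufficiently large and $m>k$. The previous lower bound was $2^{k-14}$ for every $n\ge2$.

\section{Variable swarm size code}
\label{sec:var}

Let the source $S$ produce symbols $s_1,\dots,s_\alpha$ with probabilities $p_1\ge\dots\ge p_\alpha$, where $\alpha\ge2$, and let $H(S)$ be its entropy. A code may now use $k_i$ robots for $s_i$, with one algorithm for each swarm size. Let $K^*$ be the minimum of $\sum_ip_ik_i$ over all codes on $G_8(m,n)$.

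\begin{theorem}
\label{thm:var}
For every fixed $n\ge2$ there is a constant $b$ such that, whenever $m\ge b\log\alpha$,
\[
K^*=\frac1{\log\lambda_n}\sum_{i=1}^\alpha p_i\bigl(\log i+\log\log(2i)\bigr)+O(1).
\]
Consequently, with $H=H(S)$,
\[
H-\log\log(H+2)-O(1)\ \le\ K^*\log\lambda_n\ \le\ H+\log(H+1)+O(1).
\]
Forward algorithms achieve expected swarm size $K^*+O(1)$ with expected delay at most $m(K^*+O(1))$. The implied constants depend only on $n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}, for large $k<m$ the maximum number of codewords with at most $k$ robots is $\Theta(\lambda^k/k)$. The same holds if only forward algorithms are allowed. In both cases the $i$th smallest available codeword has
\[
\frac{\log i+\log\log(2i)}{\log\lambda}+O(1)
\]
robots, and this is less than $m$ for all $i\le\alpha$ when $b$ is large. It is optimal to assign this codeword to $s_i$. This proves the formula for $K^*$. Together with \eqref{eq:delay}, it also proves the statement about forward algorithms.

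Put $L=\sum_ip_i\log i$ and $L'=\sum_ip_i\log\log(2i)$. Since $p_i\le1/i$, we have $L\le H$, and Jensen's inequality gives $L'\le\log(H+1)$. This proves the upper bound in terms of $H$.

For $0<\delta\le1$, the sum of $i^{-1}(\log(2i))^{-1-\delta}$ over $i\ge1$ is $O(1/\delta)$. Shannon's lemma, applied to the distribution proportional to these terms, gives
\[
H\le L+(1+\delta)L'+\log(1/\delta)+O(1).
\]
For $\delta=1/\log(H+2)$ we have $\delta L'\le1$, and the lower bound follows.
\end{proof}

For $n=2$, the coefficient of the entropy is $1/\log(1+\sqrt2)=0.786\ldots$, whereas the upper bound in \cite{YY19} is $H(S)+15$.

By \eqref{eq:delay}, a code whose swarms have at most $k_{\max}<m$ robots has expected delay at least $(m-k_{\max})K^*$. So when $H(S)\to\infty$ and $m/\log\alpha\to\infty$, the expected delay in Theorem~\ref{thm:var} is asymptotically optimal among codes whose swarms have $o(m)$ robots.

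\section{Conclusion}
\label{sec:concl}

On an 8-grid with a fixed number $n\ge2$ of rows and more than $k$ columns, the number of messages that $k$ oblivious robots can carry is asymptotically the number of their shapes divided by $k$. Forward moves suffice to reach this number, so the code size and the delay can be made asymptotically optimal together.

Some problems remain. Our proof gives no useful rate of convergence, and the algorithms of \cite{YY19} are much simpler for small swarms. We do not know whether the optimal code size can be reached with polynomial-time steps. When $n$ grows with $k$, we have determined only the exponential rate of the code size. Finally, our algorithms rely on fault-free robots that see the whole swarm, so the questions of \cite{YY19} about faults and limited visibility are still open.

\end{document}
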